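# THE SMALLEST ABEL PARAMETER OF A SMOOTH POSITIVE WAVELET DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive wavelet density estimator is obtained from a scaling function by Abel summation with a parameter $\alpha<1$. We determine how close to 1 this parameter must be. Over all real, compactly supported, dyadic orthonormal scaling functions with $r$ continuous derivatives, with no bound on the length of the support, the infimum of the parameters that make the estimator nonnegative for every sample is
$$1-\frac{29\pi^2/90+o(1)}{\log r},\qquad r\to\infty .$$
For each fixed $A>1$, the best rate $t$ in a bound $|\phi(x)|\le Ae^{-t|x|}$ over the same class is asymptotic to $29\pi^2/(90\log r)$. The proofs use Harnack's inequality and the symbolic dynamics of the doubling map.

*Key words and phrases:* Positive wavelet density estimator, Abel summation, regularity, exponential decay, doubling map.

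## 1. Introduction

Suppose that a density $f$ is to be estimated from independent observations $X_1,\dots,X_n$. The linear estimator based on a smooth orthonormal scaling function $\phi$ takes negative values for some samples. One remedy is to estimate $\sqrt f$, as in Aya-Moreno *et al.* (2018). Walter and Shen (1999) gave a remedy that keeps the estimator linear. They replaced $\phi$ by the Abel sum $\rho_\alpha(x)=\sum_j\alpha^{|j|}\phi(x-j)$, which for compactly supported $\phi$ is positive once $\alpha$ exceeds some $\alpha_0<1$. Ghorai (2003) studied the limit distribution of the $L_2$ error of the resulting estimator when $\phi$ has $r\ge2$ derivatives.

The constants in that theory depend on $\alpha$. In particular the leading bias is proportional to $\alpha/(1-\alpha)^2$ (Lemma 3.7 below). It is therefore natural to ask how small $\alpha_0$ can be made by a good choice of $\phi$ with $r$ derivatives. We know of no earlier treatment of this question.

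The question turns out to concern the conflict between smoothness and exponential decay. Battle (1989) and Daubechies ((1992), Corollary 5.5.3) established this conflict qualitatively: an orthonormal wavelet with bounded derivatives of all orders cannot decay exponentially. Infinitely smooth wavelets with subexponential decay were constructed by Dziubański and Hernández (1998); see also Pilipović *et al.* (2019). Lebedeva (2009) constructed exponentially decaying wavelets of growing smoothness with bounded uncertainty constants. For a fixed length of support, Lemarié-Rieusset and Zahrouni (1998) and Ojanen (1998) increased smoothness by giving the filter zeros away from the highest frequency. These results do not determine the best exponential bound compatible with $r$ derivatives.

In this paper we show that the supremum of $1-\alpha_0$ and the best rate of exponential decay are both asymptotic to $29\pi^2/(90\log r)$. If $N$ vanishing moments and only one derivative are required, the supremum of $1-\alpha_0$ is instead asymptotic to $\pi^2/(2\log N)$. Thus the classical argument through vanishing moments cannot give the sharp constant for smoothness. For the Daubechies family $1-\alpha_0=O(\sqrt{\log N/N})$, which is far from optimal. The scaling functions that we construct have compact support, but we give no bound on its length.

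Three ideas in the proofs come from earlier work. Regularity is tested on orbits of the doubling map, as in Cohen and Conze (1992). A Meyer filter is approximated by filters with prescribed zeros, as in Lebedeva (2009). Exact orthogonality is restored through a Bézout identity, in the manner of Lawton and Micchelli (1997).

## 2. Notations and some preliminaries

Write $\hat g(\xi)=\int g(x)e^{-2\pi ix\xi}dx$. The letter $C$ denotes absolute constants, and other dependence is shown by a subscript or stated. For an integer $r\ge0$, let $\mathcal F_r$ be the class of real, compactly supported $\phi\in C^r(\mathbb R)$ with $\int\phi=1$ and orthonormal integer translates, such that
$$\hat\phi(2\xi)=h(\xi)\hat\phi(\xi),\qquad h(\xi)=\sum_kh_ke^{-2\pi ik\xi},\qquad h_k=\int\phi(x)\phi(2x-k)dx .$$
The trigonometric polynomial $h$ is the *filter*. The order $N(\phi)$ of its zero at $1/2$ is the number of vanishing moments of the wavelet. We use the following facts (Daubechies (1992), Chapters 5 and 6).

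(F1) For real $\xi$, $\sum_k|\hat\phi(\xi+k)|^2=1$ and
$$|h(\xi)|^2+|h(\xi+1/2)|^2=1. \tag{2.1}$$
Since $|h|$ is even, $|h(1/4)|^2=1/2$.

(F2) If $\phi\in\mathcal F_r$, then $N(\phi)\ge r+1$. For $0\le l<N(\phi)$ and all $x$, $\sum_k(x+k)^l\phi(x+k)=\int y^l\phi(y)dy$.

(F3) Let $h$ be a trigonometric polynomial with real coefficients that satisfies (2.1), has $h(0)=1$, and has no zero in $[-1/4,1/4]$. Then $\hat\phi(\xi)=\prod_{j\ge1}h(2^{-j}\xi)$ defines a real, compactly supported, orthonormal scaling function.

For $0<\alpha<1$ the positive wavelet kernel and the estimator at level $m$ are
$$K_\alpha(x,y)=\Big(\frac{1-\alpha}{1+\alpha}\Big)^2\sum_k\rho_\alpha(x-k)\rho_\alpha(y-k),\qquad \hat f_n(x)=\frac{2^m}n\sum_{i=1}^nK_\alpha(2^mx,2^mX_i).$$
The estimator is nonnegative for every sample if and only if $K_\alpha\ge0$. Define
$$\alpha_*(\phi)=\inf\{\alpha\in(0,1):K_\alpha\ge0\},\qquad \alpha_0(\phi)=\inf\{a\in(0,1):\rho_\alpha>0\text{ for all }\alpha\in[a,1)\}.$$
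Then $\alpha_*\le\alpha_0$. We shall bound $\alpha_*$ from below and $\alpha_0$ from above.

The doubling map, folded onto $[0,1/2]$, is $T(x)=\min(2x,1-2x)$. For $x\in[0,1/2]$,
$$|\hat\phi(2^n(x+k))|=|\hat\phi(x+k)|\prod_{\nu=0}^{n-1}|h(T^\nu x)|,\qquad k\in\mathbb Z. \tag{2.2}$$
The inverse branches of $T$ are $L(x)=x/2$ and $R(x)=(1-x)/2$. A word $w=w_1\cdots w_n$ in the letters $L,R$ determines the closed dyadic interval $[w]=w_1\circ\cdots\circ w_n([0,1/2])$, of length $2^{-n-1}$. An infinite word $\omega$ determines a point $\langle\omega\rangle$. Every point of $[0,1/2]$ arises in this way, and $T$ deletes the first letter. We record
$$[LR]=[\tfrac18,\tfrac14],\qquad[RR]=[\tfrac14,\tfrac38],\qquad[RLL]=[\tfrac7{16},\tfrac12],$$
$$\langle R^\infty\rangle=\tfrac13,\quad\langle(RL)^\infty\rangle=\tfrac25,\quad\langle(RLRR)^\infty\rangle=\tfrac7{17},\quad\langle RLR^\infty\rangle=\tfrac5{12},\quad\langle RL^\infty\rangle=\tfrac12 .$$
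A *system of zeros* $\mu$ is a finite set of points $y\in[1/3,1/2]$ with positive integer weights $\mu(y)$.

## 3. Main results

We first state seven lemmas, whose proofs are deferred to Section 4, and then deduce the theorems. Lemmas 3.1–3.3 give the obstruction and Lemmas 3.4–3.6 give the construction. The obstruction rests on the following condition on the filter, in which $\Lambda\ge2$ and $\gamma>0$.

**H$(\Lambda,\gamma)$:** There is a function $H$, analytic and bounded by 1 in modulus on $|\operatorname{Im}z|<\pi/(2\Lambda)$, such that $|H|\le|h|$ on $\mathbb R$ and $|H(1/4)|\ge e^{-\gamma}$.

LEMMA 3.1. *Let $\phi\in\mathcal F_1$, $t>0$ and $\Lambda=2\pi^2(1+1/t)$.*

(i) *If $K_\alpha\ge0$ for $\alpha=e^{-t}$, then* H$(\Lambda,C\log\Lambda)$ *holds.*

(ii) *If $A\ge1$ and $|\phi(x)|\le Ae^{-t|x|}$ for all $x$, then* H$(\Lambda,C\log(A\Lambda))$ *holds.*

LEMMA 3.2. *Assume* H$(\Lambda,\gamma)$. *Then $N(\phi)\le\gamma e^{\Lambda/4}$. Moreover, for every real random variable $Y$ with $|Y-1/4|\le d$,*
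$$E\log\frac1{|h(Y)|}\le25\gamma e^{\Lambda d}\Big(1+\sup_{y\in\mathbb R}E\log^+\frac1{\Lambda|Y-y|}\Big).$$

LEMMA 3.3. *If $\phi\in\mathcal F_r$, $r\ge1$, satisfies* H$(\Lambda,\gamma)$, *then $r\le C\gamma(\log\Lambda)e^{29\Lambda/180}$.*

LEMMA 3.4. *Let $\ell\ge1$ and $J\ge4\ell$ be integers. There is a system of zeros with $\mu(1/2)\ge J^{45}$ and*
$$\sum_y\mu(y)J^{-180(y-1/4)}\le C\ell2^\ell, \tag{3.1}$$
*for which the function $U(x)=\sum_y\mu(y)\log_2^+(2^{-\ell}/|x-y|)$ satisfies*
$$\sum_{\nu=0}^{n-1}U(T^\nu x)\ge\frac{J^{29}}{40}\,n-C_{J,\ell},\qquad x\in[1/4,1/2],\ n\ge1. \tag{3.2}$$

LEMMA 3.5. *Let $0<\delta\le1/100$ and let $\Lambda\ge\Lambda_0(\delta)$ be large. Let $\mu$ be a system of zeros with $\mu(1/2)\ge2$ and*
$$\sum_y\mu(y)e^{-\Lambda(y-1/4-\delta)}\le e^{-\delta\Lambda/20}. \tag{3.3}$$
*Put $t=2\pi^2(1-3\delta)/\Lambda$. Then there is $\phi\in\mathcal F_0$ such that, for all real $x$,*
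$$|h(x)|\le2\prod_y\min(1,\Lambda|x-y|)^{\mu(y)}, \tag{3.4}$$
$$|\phi(x)|\le\min\{1+5\delta,\ C_\delta(1+|x|)^{-3}\}\,e^{-t|x|}. \tag{3.5}$$

LEMMA 3.6. *Let $\phi\in\mathcal F_0$ satisfy $|\phi(x)|\le A(1+|x|)^{-3}e^{-t|x|}$. Then $|\alpha^{-|x|}\rho_\alpha(x)-1|\le4At$ for all $x$ and all $\alpha\in[e^{-t},1)$.*

LEMMA 3.7. *Let $\phi\in\mathcal F_2$ and $0<\alpha<1$. For every $x$, the integrals $\int K_\alpha(x,y)(y-x)^ldy$, $l=0,1,2$, are equal to $1$, $0$ and $4\alpha/(1-\alpha)^2$ respectively.*

THEOREM 3.1. (a) *As $r\to\infty$, both $\inf_{\phi\in\mathcal F_r}\alpha_*(\phi)$ and $\inf_{\phi\in\mathcal F_r}\alpha_0(\phi)$ are of the form*
$$1-\frac{29\pi^2/90+o(1)}{\log r}.$$
*Moreover, if $r\ge1$, $\phi\in\mathcal F_r$ and $K_\alpha\ge0$ for $\alpha=e^{-t}$, then*
$$r\le C\log^2(2+1/t)\,\exp\frac{29\pi^2}{90t}. \tag{3.6}$$

(b) *Fix $A>1$. Let $\tau_r$ be the supremum of those $t$ for which some $\phi\in\mathcal F_r$ satisfies $|\phi(x)|\le Ae^{-t|x|}$ for all $x$. Then $\tau_r\log r\to29\pi^2/90$.*

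PROOF. Lemmas 3.1(i) and 3.3 give (3.6). Under the decay bound in (b), Lemmas 3.1(ii) and 3.3 give (3.6) with $C_A$ in place of $C$. In either case
$$t\le\frac{29\pi^2/90+o(1)}{\log r},$$
uniformly in $\phi$. Since $1-e^{-t}\le t$, one half of each asymptotic assertion follows.

For the other half fix $0<\delta\le1/100$, with $1+5\delta\le A$ in case (b). For a large integer $J$ put
$$\Lambda=\frac{180\log J}{1-13\delta},\qquad\ell=\lceil\log_2\Lambda\rceil,$$
and take $\mu$ from Lemma 3.4. For $y\ge1/3$ we have
$$y-1/4-\delta\ge(1-13\delta)(y-1/4)+\delta/12 .$$
By (3.1), the left side of (3.3) is therefore at most $C\ell2^\ell e^{-\delta\Lambda/12}$, so (3.3) holds for large $J$. Lemma 3.5 yields $\phi_J\in\mathcal F_0$ satisfying (3.4) and (3.5) with
$$t=t_J=(1-3\delta)(1-13\delta)\frac{\pi^2}{90\log J}. \tag{3.7}$$
Since $t_J\to0$, Lemma 3.6 gives $\alpha_0(\phi_J)\le e^{-t_J}$ for large $J$.

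As $\Lambda\le2^\ell$, (3.4) gives $|h|\le2^{1-U}$. By (F1), (2.2) and (3.2),
$$|\hat\phi_J(\xi)|\le C_{J,\delta}(1+|\xi|)^{1-J^{29}/40}.$$
Hence $\phi_J\in\mathcal F_r$ for $J=\lceil(40(r+3))^{1/29}\rceil$. With this choice $t_J\log r\to(1-3\delta)(1-13\delta)\,29\pi^2/90$. Letting $\delta\to0$ finishes the proof. ∎

THEOREM 3.2. (a) *Over the class $\{\phi\in\mathcal F_1:N(\phi)\ge N\}$, the infima of $\alpha_*$ and of $\alpha_0$ are both of the form $1-(\pi^2/2+o(1))/\log N$ as $N\to\infty$.*

(b) *If the filter of $\phi\in\mathcal F_1$ has the same modulus as the Daubechies filter with $N$ vanishing moments, then $\alpha_*(\phi)\ge1-C\sqrt{\log N/N}$.*

PROOF. Suppose that $K_\alpha\ge0$ for $\alpha=e^{-t}$, and put $\Lambda=2\pi^2(1+1/t)$. Lemmas 3.1(i) and 3.2 give $N\le C(\log\Lambda)e^{\Lambda/4}$. Hence $t\le(\pi^2/2+o(1))/\log N$. Conversely, $N(\phi_J)\ge J^{45}$ by (3.4), and $\phi_J\in\mathcal F_1$. Taking $J=\lceil N^{1/45}\rceil$ in (3.7) and letting $\delta\to0$ proves (a).

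In (b), $|h(\xi)|^2$ is a constant multiple of $\int_{2\pi\xi}^\pi\sin^{2N-1}v\,dv$. For $\pi/2\le a\le a+v\le\pi$ we have $\sin(a+v)\le\sin a\cos v$. Therefore
$$|h(1/4+d)|^2\le\tfrac12\cos^{2N-1}(2\pi d)\le e^{-2Nd^2},\qquad0\le d\le1/4 .$$
Lemma 3.2, with $Y$ uniform on $[1/4,1/4+1/\Lambda]$, now gives $N\le C\Lambda^2\log\Lambda$. Thus $1-\alpha\le\min(1,t)\le C/\Lambda\le C\sqrt{\log N/N}$. ∎

*Remark* 3.1. By Lemma 3.7, for $\phi\in\mathcal F_2$ the constants $D_8$, $D_9$ and $\sigma_3^2$ of Ghorai (2003) are
$$D_9(\alpha)=\frac{4\alpha}{(1-\alpha)^2},\qquad D_8(\alpha)=D_9^2(\alpha),\qquad\sigma_3^2=D_9^2(\alpha)\operatorname{Var}f''(X_1).$$
By Theorem 3.1, the infimum of $D_9^{1/2}$ over nonnegative kernels with $\phi\in\mathcal F_r$ is asymptotic to $180\log r/(29\pi^2)$. The kernel at level $m$ has standard deviation $2^{-m}D_9^{1/2}$, so its spread can be offset by raising $m$. At best this takes $\log_2\log r+O(1)$ extra levels. For the Daubechies family it takes at least $\frac12\log_2(N/\log N)-O(1)$.

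*Remark* 3.2. The constant comes from the two frequencies $5/12$ and $2/5$:
$$\frac{29}{180}=\frac23\Big(\frac5{12}-\frac14\Big)+\frac13\Big(\frac25-\frac14\Big).$$
The decisive orbits pass close to $5/12$, stay near the fixed point $1/3$ for about $J$ steps, and then follow the cycle $\{1/5,2/5\}$ for about $J^2$ steps. The frequency $5/12$ also seems to appear in the different, fixed-length problem of Ojanen ((1998), Table 5). One of his numerically optimal zeros at length 40 is, in our units, $0.4168$.

## 4. Proofs of lemmas

PROOF OF LEMMA 3.1. Put $\theta=1/(1+t)$, so that $\pi/(2\Lambda)=\theta t/(4\pi)$.

(i) Let $\varrho=\frac{1-\alpha}{1+\alpha}\rho_\alpha$. Then $\hat\varrho=p\hat\phi$, where
$$p(z)=\frac{\cosh t-1}{\cosh t-\cos2\pi z}.$$
For real $s$ with $|s|<t$ define
$$\kappa(s)=p\Big(\frac{is}{2\pi}\Big),\qquad Z_s(x)=\sum_k\phi(x+k)e^{s(x+k)},\qquad\Phi(s)=\int_0^1Z_s(x)dx=\hat\phi\Big(\frac{is}{2\pi}\Big).$$
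Orthonormality gives
$$\int_0^1Z_s(x)Z_{-s}(x)dx=\sum_le^{sl}\int\phi(x+l)\phi(x)dx=1. \tag{4.1}$$
Since $\varrho(x)=O(e^{-t|x|})$, an absolutely convergent rearrangement gives
$$\Psi_s(x,y):=\sum_lK_\alpha(x,y+l)e^{s(y+l-x)}=\kappa(s)^2Z_{-s}(x)Z_s(y). \tag{4.2}$$
By (F2), $\Psi_s(x,y)$ has value 1 and derivative 0 at $s=0$. It is convex in $s$ because $K_\alpha\ge0$. Hence $\Psi_s\ge1$. Put $F(s)=\Phi(s)\Phi(-s)$. Integrating over $[0,1]^2$ and using (4.1), we obtain
$$1\le\iint\Psi_s=\kappa(s)^2F(s)\le\iint\Psi_s\Psi_{-s}=\kappa(s)^4. \tag{4.3}$$

Next write $p(2z)h(z)=\sum_kc_ke^{-2\pi ikz}$. Then $\varrho(x)=2\sum_kc_k\phi(2x-k)$, and so
$$2\sum_kc_kc_{k+l}=\int\varrho(x)\varrho(x+l/2)dx=\int_0^1K_\alpha(x,x+l/2)dx\ge0 .$$
Thus the even function $H_0(z)=p(2z)^2h(z)h(-z)$, which is analytic for $|\operatorname{Im}z|<t/(4\pi)$, has nonnegative Fourier coefficients. Take $s=\theta t/2$. For $|\operatorname{Im}z|\le s/(2\pi)$, the refinement equation and (4.3) give
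$$|H_0(z)|\le H_0\Big(\frac{is}{2\pi}\Big)=\kappa(2s)^2\frac{F(2s)}{F(s)}\le\kappa(2s)^4\kappa(s)^2\le(1-\theta^2)^{-6}.$$
The last step uses $\cosh\theta t-1\le\theta^2(\cosh t-1)$.

On $\mathbb R$ we have $0\le H_0\le|h|^2\le|h|$, and $H_0(1/4)=\frac12\tanh^4(t/2)$. Since $1-\theta^2\ge t/(1+t)$, the function $H=(1-\theta^2)^6H_0$ has the required properties.

(ii) Since $|x|+|2x-k|\ge|k|/2+|x-k/2|$, we have $|h_k|\le2A^2t^{-1}e^{-t|k|/2}$. In the strip, therefore,
$$|h(z)|\le2A^2t^{-1}\coth\frac{(1-\theta)t}4\le CA^2\Lambda^3,$$
where we may take $C\ge1$. Put $H=h/(CA^2\Lambda^3)$ and use $|h(1/4)|^2=1/2$. ∎

PROOF OF LEMMA 3.2. The map $w=e^{\Lambda(z-1/4)}$ sends the strip onto the right half-plane and sends $1/4$ to 1. The Riesz factorization of a bounded analytic function gives
$$\log\frac1{|H(z)|}=v(w)+\sum_ag(w,a),\qquad g(w,a)=\log\Big|\frac{w+\bar a}{w-a}\Big|.$$
Here $v\ge0$ is harmonic, and $a$ runs over the images of the zeros, with multiplicity. By assumption,
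$$v(1)+\sum_ag(1,a)\le\gamma. \tag{4.4}$$
The point $a=e^{\Lambda/4}$ occurs at least $N(\phi)$ times, and for it $g(1,a)\ge2/a$. This proves the first assertion.

Let $w\ge1$ be real. Harnack's inequality gives $v(w)\le wv(1)$. Also
$$g(1,a)=-\tfrac12\log\Big(1-\frac{4\operatorname{Re}a}{|1+a|^2}\Big)\ge\frac{2\operatorname{Re}a}{|1+a|^2},\qquad g(w,a)=\tfrac12\log\Big(1+\frac{4w\operatorname{Re}a}{|w-a|^2}\Big)\le\frac{2w\operatorname{Re}a}{|w-a|^2}.$$
If $|w-a|\ge w/2$, then $|1+a|\le5|w-a|$, so $g(w,a)\le25wg(1,a)$. If $|w-a|<w/2$, then $\operatorname{Re}a\ge w/2$ and $|1+a|\le5w/2$. In this case $g(1,a)\ge4/(25w)$, while
$$g(w,a)\le\log\frac{5w}{2|w-a|}\le\log\frac5{|\log(|a|/w)|}.$$
The range $0<w<1$ reduces to this one by the map $w\mapsto1/w$, under which $g$ is invariant.

Write $|a|=e^{\Lambda(y_a-1/4)}$. We have shown that, for real $x$,
$$\log\frac1{|h(x)|}\le25e^{\Lambda|x-1/4|}\Big[v(1)+\sum_ag(1,a)\Big(1+\log^+\frac1{\Lambda|x-y_a|}\Big)\Big].$$
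Put $x=Y$, take expectations and use (4.4). ∎

PROOF OF LEMMA 3.3. Condition H$(\Lambda,\gamma)$ persists when $\Lambda$ is increased, so we may assume that $\Lambda$ exceeds a suitable absolute constant. Put $J=\lceil e^{\Lambda/180}\rceil$ and $q=\lceil\log\Lambda\rceil$. Then $q\le J$ and $\max(2^{-J},4^{-q})\le1/\Lambda$.

Let $u=-\log|h|\ge0$. Square (2.2), sum over $k$, and use (F1) and the bound $|\hat\phi(\xi)|\le C_\phi|\xi|^{-r}$. This gives
$$\sum_{\nu<n}u(T^\nu x)\ge nr\log2-C_\phi,\qquad x\in[1/4,1/2]. \tag{4.5}$$

Let $j_1,k_1,j_2,k_2,\dots$ be independent, with $j_i$ uniform on $\{J+1,\dots,2J\}$ and $k_i$ uniform on $\{J^2+1,\dots,2J^2\}$. Define the words $\beta_i=R^{j_i}(LR)^{k_i}$, whose lengths lie between $2J^2$ and $6J^2$. Put
$$V_i=\sum_vu(\langle v\beta_{i+1}\beta_{i+2}\cdots\rangle),$$
where $v$ runs over the nonempty suffixes of $\beta_i$. The $V_i$ are identically distributed. By (4.5) at $x=\langle\beta_1\beta_2\cdots\rangle$, we have $V_1+\dots+V_n\ge nrJ^2-C_\phi$ for every $n$. Hence
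$$EV_1\ge rJ^2. \tag{4.6}$$

To bound $EV_1$ from above, condition on $\beta_1$. Fix a suffix $v$, of length $|v|$, and let $Y=\langle v\beta_2\beta_3\cdots\rangle$.

*The range of $Y$.* The word contains no $LL$. If it begins with $LR$ or $RR$, then $|Y-1/4|\le1/8$. Otherwise $v=R(LR)^i$ with $i\ge1$, and the word begins with $(RL)^iR^J$. In that case $Y\ge1/4$ and
$$Y=\tfrac25+(-\tfrac14)^i(Y'-\tfrac25),\qquad|Y'-\tfrac13|\le2^{-J}.$$
Thus $Y\le5/12+2^{-J}$ and $Y\le2/5+4^{-i}$. In all cases,
$$|Y-\tfrac14|\le\tfrac16+\tfrac1\Lambda,\qquad\text{and}\qquad|Y-\tfrac14|\le\tfrac3{20}+\tfrac1\Lambda\quad\text{if }|v|>2q. \tag{4.7}$$

*The potential of $Y$.* Let $P_n$ be the largest probability that $v\beta_2\beta_3\cdots$ begins with a prescribed word of length $n$. An interval of length $2^{1-n}$ meets at most six of the intervals $[w]$ with $|w|=n$. Hence, for every $y$,
$$E\log^+\frac1{|Y-y|}\le\sum_{n\ge0}P(|Y-y|\le2^{-n})\le6\sum_{n\ge0}P_n .$$
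The first $|v|+2J+1$ letters determine $j_2$. The first $|v|+6J^2i+1$ letters determine $\beta_2,\dots,\beta_{i+1}$. Consequently
$$\sum_nP_n\le|v|+2J+1+6J^2\Big(J^{-1}+\sum_{i\ge1}J^{-3i}\Big)\le|v|+CJ. \tag{4.8}$$

Apply Lemma 3.2 with (4.7) and (4.8), first to the $2q$ suffixes with $|v|\le2q$ and then to the at most $6J^2$ others. We obtain
$$EV_1\le C\gamma\big(qJe^{\Lambda/6}+J^4e^{3\Lambda/20}\big).$$
By (4.6),
$$r\le C\gamma\big(qJ^{-1}e^{30\Lambda/180}+J^2e^{27\Lambda/180}\big)\le C\gamma q\,e^{29\Lambda/180}.\qquad∎$$

PROOF OF LEMMA 3.4. Let $\mu$ be the sum of the following five families. Weights are added when points coincide.

| | Points | Weight of each point |
|---|---|---|
| (a) | the multiples of $2^{-\ell-1}$ in $[7/17,1/2]$ | $\ell J^{29}$ |
| (b) | $1/3,\ 2/5,\ 5/12,\ 1/2$ | $J^{15},\ J^{27},\ J^{30},\ J^{45}$ respectively |
| (c) | $\langle RL^iR^\infty\rangle=\frac12-\frac{2^{-i}}6$, for $1\le i\le J^{14}$ | $J^{29}$ |
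| (d) | $\langle RL^iR^j(RL)^\infty\rangle$, for $2\le i\le J^2$, $0\le j\le J^2$ | $J^{29}$ |
| (e) | $\langle RLR^j(RL)^\infty\rangle=\frac5{12}-\frac{(-1/2)^j}{60}$, for $1\le j\le J$ | $J^{29}$ |

We check (3.1) family by family.

- Family (a) contributes at most $\ell2^\ell$, because $180(7/17-1/4)>29$.
- Family (b) contributes 4.
- The terms from (c) are $J^{-16+30\cdot2^{-i}}$. They are at most 1 for $i\le3$ and at most $J^{-14}$ for $i\ge4$.
- Family (d) has at most $J^4$ points, all in $[7/16,1/2]$. It contributes at most $J^{4+29-135/4}\le1$.
- The terms from (e) are $J^{-1+3(-1/2)^j}$. All are at most $J^{-1/4}$, and those with $2^j\ge\log J$ are at most $C/J$. Their sum is bounded.

To prove (3.2), write $x=\langle\omega\rangle$ with $\omega$ beginning with $R$, and number the positions from 0. Call a position a *mark* if $RLL$ or $RLRR$ begins there. If $RL$ begins at an unmarked position, then $RL$ begins again two positions later. It follows that the piece of $\omega$ from one mark up to the next has the form
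$$RL^iR^j(RL)^k,\qquad i\ge1,\quad j,k\ge0,\quad i+j\ge2. \tag{4.9}$$
Likewise the piece before the first mark has the form $R^j(RL)^k$. After at most two final letters are removed, the first $n$ letters of $\omega$ therefore consist of an initial piece $R^j(RL)^k$ followed by *blocks* of the form (4.9), each beginning at a mark.

For a block put $q=\max(i,j,k)$, so that its length is at most $5q$. Call it *short* if $q<4\ell$ and *long* otherwise. We use family (a) for the short blocks only, and the other families for everything else. The two contributions can then be added.

*Short blocks.* Let $\nu$ be a mark. If $RLL$ begins there, then $T^\nu x\ge7/16$. If $RLRR$ begins there, then
$$T^{\nu+4}x-\tfrac7{17}=-16\big(T^\nu x-\tfrac7{17}\big).$$
In both cases one of $T^\nu x$ and $T^{\nu+4}x$ lies in $[7/17,1/2]$. On that interval family (a) contributes at least $\ell J^{29}$ to $U$. A position serves at most two marks in this way, and a short block has length less than $20\ell$. So the short blocks, except those beginning in the last four positions, collect at least $J^{29}/40$ per letter.

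*Long blocks.* We use the following observation:

$(\ast)$ If the word starting at position $\nu$ and a word for $y$ agree in their first $s\ge2\ell$ letters, then $y$ contributes at least $\mu(y)s/2$ to $U(T^\nu x)$.

Apply $(\ast)$ along the first half of a run. A run $R^j$ with $j\ge4\ell$ collects at least $J^{15}j^2/8$ from the point $1/3$. A run $(RL)^k$ with $k\ge4\ell$ collects at least $J^{27}k^2/8$ from the point $2/5$.

We claim that a long block collects at least $J^{29}q/8$ at its own positions. In the cases below where no run is used, $(\ast)$ is applied at the first position of the block.

1. If $q=i$, use the point $1/2$.
2. If $q=j\ge J^{14}$, use the run $R^j$.
3. If $q=j<J^{14}$, then $i<J^{14}$. Use $\langle RL^iR^\infty\rangle$ from (c).
4. If $q=k\ge J^2$, use the run $(RL)^k$.
5. If $q=k<J^2$, and either $i\ge2$ or $j\le J$, use $\langle RL^iR^j(RL)^\infty\rangle$ from (d) or (e).
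6. If $q=k<J^2$, $i=1$ and $j>J$, use the point $5/12$. It contributes at least $J^{31}/2\ge J^{29}q/2$.

These cases are exhaustive. Hence the long blocks also collect at least $J^{29}/40$ per letter.

The same holds for the initial piece if $\max(j,k)\ge J^{14}$, by the bounds for runs. Otherwise its length is at most $3J^{14}$. The number of letters left unaccounted for is thus bounded independently of $x$ and $n$, and (3.2) follows. ∎

PROOF OF LEMMA 3.5. In this proof constants may depend on $\delta$, but not on $\Lambda$ or $\mu$. The symbol $\varepsilon$ denotes any quantity that is $O(\Lambda^{-k})$ for every $k$, uniformly in $\mu$ and over the stated region. Put $b=\pi/(2\Lambda)$ and $S=\{|\operatorname{Im}z|\le b\}$. For a function $G$ write $G^*(z)=G(z+1/2)$.

*Step 1: a Meyer filter.* Fix an even, 1-periodic $M\in C^\infty(\mathbb R)$ such that $0\le M\le1$ and $M^2+M^{*2}=1$, with $M\ge2^{-1/2}$ on $[-1/4,1/4]$ and $M=0$ on $I=[1/4+\delta,3/4-\delta]$. The product $\hat\phi_M(\xi)=\prod_{j\ge1}M(2^{-j}\xi)$ equals $M(\xi/2)$ for $|\xi|\le1/2+2\delta$ and vanishes elsewhere. So $\phi_M$ is a Schwartz function with $|\phi_M|\le1+4\delta$.

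Let $M_\Lambda$ be the Fourier partial sum of $M$ over the frequencies $|k|\le\Lambda$. For these frequencies $|e^{2\pi ikz}|\le e^{\pi^2}$ on $S$. Hence each derivative of $M_\Lambda$ is bounded on $S$, uniformly in $\Lambda$. On $\mathbb R$, the function $M_\Lambda-M$ and each of its derivatives are $\varepsilon$. Taylor's formula at $\operatorname{Re}z$, taken to an arbitrary order, now shows that on $S$
$$M_\Lambda^2+M_\Lambda^{*2}=1+\varepsilon,\qquad M_\Lambda(z)=\varepsilon\quad\text{if }\operatorname{Re}z\in I. \tag{4.10}$$

*Step 2: insertion of the zeros.* Define
$$B(z)=\prod_y\prod_{k\in\mathbb Z}\Big[\tanh\frac{\Lambda(z-y-k)}2\,\tanh\frac{\Lambda(z+y-k)}2\Big]^{2\mu(y)}.$$
This function is even, 1-periodic, real on $\mathbb R$ and analytic for $|\operatorname{Im}z|<2b$. On $S$ each hyperbolic tangent has modulus at most 1. Also $|1-\tanh^2w|\le Ce^{-2|\operatorname{Re}w|}$ for $|\operatorname{Re}w|\ge1$. Thus, for $z\in S$ with $|\operatorname{Re}z|\le1/4+\delta$, (3.3) gives
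$$|1-B(z)|\le C\sum_y\mu(y)e^{-\Lambda(y-1/4-\delta)}=\varepsilon .$$
Together with (4.10), this shows that $M_\Lambda B=M_\Lambda+\varepsilon$ on all of $S$.

Let $Q(z)=\prod_y(\cos2\pi z-\cos2\pi y)^{2\mu(y)}$. The quotient $B/Q$ is analytic and has no zeros for $|\operatorname{Im}z|<2b$. Approximate $M_\Lambda B/Q$ uniformly on $S$ by a Fourier partial sum $g(\cos2\pi z)$, where $g$ is a real polynomial. If the approximation is close enough, $P(z)=Q(z)g(\cos2\pi z)$ satisfies
$$|P-M_\Lambda B|\le e^{-\Lambda}|B|\quad\text{on }S. \tag{4.11}$$
In particular $P=M_\Lambda+\varepsilon$ on $S$.

We may also arrange that $P$ and $P^*$ are coprime as polynomials in $c=\cos2\pi z$. Indeed, the operation $*$ replaces $c$ by $-c$, and all roots of $Q$ lie in $[-1,-1/2]$. So it suffices to replace $g(c)$ by $g(c+\eta)$, with $\eta$ real, sufficiently small and outside a finite set.

*Step 3: exact orthogonality.* By Bézout's identity there are real polynomials $A_1,A_2$ in $c$ with $P^2A_1+P^{*2}A_2=1$. Then $G_0=(A_1+A_2^*)/2$ satisfies $P^2G_0+(P^2G_0)^*=1$. Put $D=1-P^2-P^{*2}$, so that $D^*=D$, and $D=\varepsilon$ on $S$. For every $n\ge1$ the polynomial
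$$G=1+D+\dots+D^{n-1}+D^nG_0$$
satisfies
$$P^2G+(P^2G)^*=(1-D)(1+\dots+D^{n-1})+D^n=1 .$$
Choose $n$ so large that $|D^nG_0|\le e^{-\Lambda}$ on $S$. Then $G=1+\varepsilon$ on $S$.

The Fourier coefficients $\lambda_k=\lambda_{-k}$ of $\log G$ are real and satisfy $|\lambda_k|\le\varepsilon e^{-2\pi b|k|}$. By the Fejér–Riesz theorem, the outer factor
$$G_+(z)=\exp\Big(\frac{\lambda_0}2+\sum_{k\ge1}\lambda_ke^{2\pi ikz}\Big)$$
is a trigonometric polynomial with real coefficients, and $|G_+|^2=G$ on $\mathbb R$. The bound on $\lambda_k$ gives $G_+=1+\varepsilon$ for $|\operatorname{Im}z|\le(1-\delta)b$.

Define $h=PG_+$. It satisfies (2.1). By the estimates above and Cauchy's inequality,
$$h=M_\Lambda+\varepsilon,\qquad h'=M_\Lambda'+\varepsilon\qquad\text{on }S'=\{|\operatorname{Im}z|\le(1-2\delta)b\}. \tag{4.12}$$
So $h$ has no zero in $[-1/4,1/4]$. Since $h(1/2)=0$, (2.1) and (4.12) force $h(0)=1$. By (F3), $h$ is the filter of a compactly supported orthonormal scaling function $\phi$. By (4.11), $|h|\le2|B|$ on $\mathbb R$, which gives (3.4).

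*Step 4: decay.* By (4.12), $h'$ is bounded on $S'$. Hence $|h(z)|\le2$ and $|h(z)-1|\le C|z|$ there. We claim that
$$|h(z)|\le\tfrac14|2\cos\pi z|^8,\qquad z\in S'. \tag{4.13}$$
For $|\operatorname{Re}z|\le1/4+\delta$ this holds because $|2\cos\pi z|\ge4/3$ and $(4/3)^8>8$. For $\operatorname{Re}z\in I$ we have $h=\varepsilon$, so $h(z)/\cos^8\pi z=\varepsilon$ outside the disc $|z-1/2|<b/2$. The same bound holds inside the disc by the maximum principle, since $h$ vanishes at $1/2$ to order at least $4\mu(1/2)\ge8$. This proves (4.13).

Let $z\in2S'$. If $|\operatorname{Re}z|\le1/2$, then $|\hat\phi(z)|\le\prod_{j\ge1}(1+C2^{-j})\le C$. Otherwise write $z=2^nz_0$ with $n\ge1$ and $1/4\le|\operatorname{Re}z_0|\le1/2$. By (4.13),
$$|\hat\phi(z)|\le4^{-n}\Big|\frac{\sin\pi z}{\sin\pi z_0}\Big|^8|\hat\phi(z_0)|\le C4^{-n}.$$
Therefore
$$|\hat\phi(z)|\le C(1+|z|)^{-2},\qquad z\in2S'. \tag{4.14}$$
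It follows that $\phi$ is continuous. Shifting the line of integration in the inversion formula gives
$$|\phi(x)|\le Ce^{-t'|x|},\qquad t'=2\pi^2(1-2\delta)/\Lambda. \tag{4.15}$$

On $\mathbb R$ we have $|h|\le1$, $|M|\le1$ and $|h(\xi)-M(\xi)|\le\varepsilon|\xi|$. Comparing the infinite products gives $|\hat\phi(\xi)-\hat\phi_M(\xi)|\le\varepsilon|\xi|$. With (4.14) this yields $\|\hat\phi-\hat\phi_M\|_1=\varepsilon$, and hence $\|\phi-\phi_M\|_\infty=\varepsilon$. Using this for $|x|\le\Lambda^2$ and (4.15) for $|x|>\Lambda^2$, we get
$$|\phi(x)|\le C_k(1+|x|)^{-k}\qquad\text{for every }k. \tag{4.16}$$

Take the geometric mean of (4.15) and (4.16), with weight $t/t'=(1-3\delta)/(1-2\delta)$ on the former and with $k$ large. The result is $|\phi(x)|\le C(1+|x|)^{-3}e^{-t|x|}$. In particular $|\phi(x)|e^{t|x|}\le1$ outside an interval $[-x_0,x_0]$ that depends only on $\delta$. Inside this interval, for large $\Lambda$,
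$$|\phi(x)|e^{t|x|}\le(1+4\delta+\varepsilon)e^{tx_0}\le1+5\delta .$$
This proves (3.5). ∎

PROOF OF LEMMA 3.6. Write $\alpha=e^{-s}$ with $0<s\le t$. Since $\sum_j\phi(x-j)=1$,
$$|\alpha^{-|x|}\rho_\alpha(x)-1|=\Big|\sum_j\big(e^{s(|x|-|j|)}-1\big)\phi(x-j)\Big|\le\sum_jt|x-j|e^{t|x-j|}|\phi(x-j)|.$$
The last sum is at most $At\sum_j(1+|x-j|)^{-2}\le4At$. ∎

PROOF OF LEMMA 3.7. Identities (4.1) and (4.2) do not require positivity. By (F2), $Z_s(x)=\Phi(s)+O(s^3)$ uniformly in $x$ as $s\to0$. Then (4.1) gives $\Phi(s)\Phi(-s)=1+O(s^3)$. Integrating (4.2) over $y\in[0,1]$, we obtain
$$\int K_\alpha(x,y)e^{s(y-x)}dy=\kappa(s)^2Z_{-s}(x)\Phi(s)=1+\frac{s^2}{\cosh t-1}+O(s^3).$$
Since $2/(\cosh t-1)=4\alpha/(1-\alpha)^2$, the three moments are as stated. ∎
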